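# EXTENSION OF INVERSE-STRONGLY-MONOTONE OPERATORS FROM CONVEX BODIES IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the real Banach spaces $E$ in which every inverse-strongly-monotone operator from a bounded closed convex set with nonempty interior into $E^*$ extends to an inverse-strongly-monotone operator on $E$, possibly with a smaller constant. They are exactly the spaces that carry one coercive inverse-strongly-monotone operator. A 2-uniformly convex space has this property only if it is isomorphic to a Hilbert space. We also construct a uniformly convex and uniformly smooth space which has the property, although it fails Markov type 2 and does not allow extension from all compact sets.

**Keywords.** Inverse strongly monotone operator; Kirszbraun's theorem; Coercive operator; Markov type; Forward-backward splitting.

**2020 Mathematics Subject Classification.** 47H05, 46B20, 46B85.

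## 1. Introduction

Consider a real Banach space $E$, a subset $C$ of $E$ and a number $\alpha>0$. An operator $B:C\to E^*$ is called $\alpha$-inverse-strongly-monotone if
$$\langle x-y,Bx-By\rangle\ge\alpha\|Bx-By\|^2\qquad(x,y\in C).$$
Such operators supply the forward step of projection and splitting methods. In a 2-uniformly convex and uniformly smooth space, with $C$ closed and convex, Iiduka and Takahashi [9] studied their variational inequalities. In the same setting, Kimura and Nakajo [11] obtained strong convergence to a zero of $A+B$, where $A$ is maximal monotone, by the iteration
$$x_{n+1}=\Pi_CJ^A_{\lambda_n}J^{-1}\big(\gamma_nJu+(1-\gamma_n)Jx_n-\lambda_nBx_n\big).\tag{1.1}$$
The generalized projection $\Pi_C$ returns each iterate to the domain of $B$.

In a Hilbert space, a restricted domain gives no additional generality. Indeed, $I-2\alpha B$ is nonexpansive, so $B$ extends to the whole space by Kirszbraun's theorem [12]; see also Bauschke and Wang [3]. We ask in which Banach spaces such an extension is possible when $C$ is a ball or, more generally, a *convex body*, that is, a bounded closed convex set with nonempty interior.

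Several related extension theorems are known. Bauschke, Wang and Yao [4] extended generalized resolvents, which take values in $E$ rather than $E^*$. Azagra, Le Gruyer and Mudarra [1] extended convex 1-jets by using a norm with smoothness of power type. For Lipschitz mappings, Ball [2] replaced Hilbert geometry by Markov type 2 of the domain and Markov cotype 2 of the target; see also [17]. Naor, Peres, Schramm and Sheffield [19] showed that 2-uniformly smooth spaces have Markov type 2. These results suggest that smoothness or Markov type should decide our question.

In this paper, we answer the question for every Banach space and show that neither condition is the right one. Theorem 3.1 states that extension from convex bodies, with a loss in $\alpha$, is always possible if and only if there is a coercive inverse-strongly-monotone operator on $E$. Theorem 3.2 gives a uniformly convex and uniformly smooth space which has such an operator, fails Markov type 2, and does not allow extension from all compact sets. Its proof rests on an explicit monotone operator on the paths of a graph of large girth. We then deduce results for the setting of (1.1), for strongly monotone operators, and for Markov chains.

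## 2. Preliminaries

We write $U_E$ for the closed unit ball of $E$, $J$ for the duality mapping, and $|\cdot|$ for Euclidean norms. The notation $a\lesssim b$ means that $a\le cb$ with an absolute constant $c$.

An operator is *inverse-strongly-monotone* if it is $\alpha$-inverse-strongly-monotone for some $\alpha>0$. It is then $(1/\alpha)$-Lipschitz, and it stays inverse-strongly-monotone under equivalent renorming. If $B:E\to E^*$ is $\alpha$-inverse-strongly-monotone and $F$ is a subspace of $E$, then so is $B_F:F\to F^*$, where $B_Fx=(Bx)|_F$. We call $B$ *coercive* if $\langle x,Bx\rangle/\|x\|\to\infty$ as $\|x\|\to\infty$.

The space $E$ has *Markov type 2* [2] if there is $M$ such that
$$\mathbb E\|f(Z_t)-f(Z_0)\|^2\le M^2t\,\mathbb E\|f(Z_1)-f(Z_0)\|^2$$
for all $t\in\mathbb N$, all stationary reversible Markov chains $(Z_t)$ on a finite set, and all $E$-valued functions $f$ on that set.

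We need the following known facts.

**Theorem 2.1.**

(i) *A continuous, monotone and coercive operator from a reflexive space into its dual is surjective* [24].

(ii) *In finite dimensions, the sum of two maximal monotone operators, one of which has full domain, is maximal monotone. If the sum is strongly monotone, it is surjective* [21, 24].

(iii) *If $E$ is 2-uniformly smooth, then $J$ is inverse-strongly-monotone* [23] *and $E$ has Markov type 2* [19].

(iv) *A 2-uniformly convex space of Rademacher type 2 is isomorphic to a Hilbert space* [13], [14, Theorem 1.e.16].

A *network* consists of a finite set $I$, numbers $a_{ij}=a_{ji}\ge0$ and numbers $\nu_i>0$. For families $u=(u_i)$ and $h=(h_i)$ in two spaces in duality, put
$$(Lh)_i=\sum_ja_{ij}(h_i-h_j),\qquad \mathcal E(h)=\frac12\sum_{i,j}a_{ij}\|h_i-h_j\|^2,$$
$$\mathcal E(u,h)=\frac12\sum_{i,j}a_{ij}\langle u_i-u_j,h_i-h_j\rangle=\sum_i\langle u_i,(Lh)_i\rangle.$$
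Then $\mathcal E(u,h)^2\le\mathcal E(u)\mathcal E(h)$. The equation $Lh+\nu h=\nu g$ has a unique solution $h=Sg$. The matrix $S$ is stochastic by the maximum principle, and $\nu_iS_{ij}=\nu_jS_{ji}$. Hence
$$\mathcal E(u,Sg)=\sum_i\nu_i\langle u_i,g_i-(Sg)_i\rangle=\frac12\sum_{i,j}\nu_iS_{ij}\langle u_i-u_j,g_i-g_j\rangle.\tag{2.1}$$

For example, let $(Z_t)$ be stationary and reversible, with transition matrix $P$ and stationary law $\nu$. Let $n>0$ and $a_{ij}=n\nu_iP_{ij}$. If $\tau$ is an independent geometric variable on $\{0,1,\dots\}$ with mean $n$, then
$$(Sf)_i=\mathbb E[f(Z_\tau)\mid Z_0=i],\qquad\mathcal E(f)=\frac n2\,\mathbb E\|f(Z_1)-f(Z_0)\|^2.\tag{2.2}$$

For a Banach space $X$, let $\Lambda(X)\in[0,\infty]$ be the least constant such that
$$\mathcal E(Sg)\le\Lambda(X)^2\sum_i\nu_i\|g_i\|^2$$
for all networks and all $g:I\to X$. By (2.1), $\Lambda\le1$ for Hilbert spaces. The constant of an $\ell_2$-sum is the supremum of the constants of its summands.

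The next lemma collects consequences of complex interpolation [5]; compare [20].

**Lemma 2.1.** *Let $H$ and $Z$ be $\mathbb C^d$ with the Euclidean norm and with another norm. Let $0<\theta\le1/2$ and $Y=[H,Z]_\theta$. Then:*

(i) *$\|w\|_Y\le|w|^{1-\theta}\|w\|_Z^\theta$, and a functional of norm at most $1$ on $H$ and on $Z$ has norm at most $1$ on $Y$;*

(ii) *$\Lambda(Y)\le\Lambda(Z)^\theta$;*

(iii) *unit vectors $x,y$ of $Y$, or of $Y^*$, satisfy $\|(x+y)/2\|^4+\|(x-y)/2\|^4\le1$.*

*Proof.* Part (i) is standard. For (ii), interpolate the linear map $g\mapsto((Sg)_i-(Sg)_j)_{i,j}$ between weighted $\ell_2$-spaces. For (iii), the map $(x,y)\mapsto((x+y)/2,(x-y)/2)$ has norm $2^{-1/2}$ on $\ell_2^2(H)$ and norm at most $1$ on $\ell_\infty^2(Z)$. Its norm on $\ell_q^2(Y)$ is therefore at most $2^{-1/q}$, where $q=2/(1-\theta)\le4$. The same applies to $Y^*=[H,Z^*]_\theta$. □

## 3. Main results

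Three lemmas precede the characterization. Let $\Lambda_\infty(X)$ be the supremum of $\mathcal E(Sg)^{1/2}$ over all networks with $\sum\nu_i=1$ and all $g:I\to U_X$.

**Lemma 3.1.** *For every Banach space $X$, $\Lambda(X)\le\Lambda_\infty(X)+1$.*

*Proof.* We use a Doob transform. Let $h=Sg$, choose $b_i>\|g_i\|$, and put $m=Sb$. The families $\hat g=g/b$ and $\hat h=h/m$ lie in $U_X$. For the network $a'_{ij}=a_{ij}m_im_j$, $\nu_i'=\nu_im_ib_i$, we have
$$L'\hat h=m\,Lh-h\,Lm=\nu'(\hat g-\hat h).$$
Consequently, $\mathcal E'(\hat h)\le\Lambda_\infty(X)^2\sum\nu_im_ib_i\le\Lambda_\infty(X)^2\sum\nu_ib_i^2$. Moreover, $\mathcal E(m)\le\sum\nu_ib_i^2$ and
$$\|h_i-h_j\|\le\min\{m_i,m_j\}\|\hat h_i-\hat h_j\|+|m_i-m_j|.$$
Thus $\mathcal E(h)^{1/2}\le\mathcal E'(\hat h)^{1/2}+\mathcal E(m)^{1/2}$. Let $b_i\downarrow\|g_i\|$. □

**Lemma 3.2.** *Let $B:E\to E^*$ be $\alpha$-inverse-strongly-monotone. For a network and points $x_i\in E$, put $g_i=Bx_i$. Then*
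$$\alpha\,\mathcal E(Sg)\le\mathcal E(x,Sg).$$

*Proof.* Put $h=Sg$. Let $F$ be a finite-dimensional subspace containing the $x_i$, and identify $F$ with $F^*$ by an auxiliary inner product. For $\delta>0$, Theorem 2.1 (i) gives $y_i\in F$ with $B_Fy_i+\delta y_i=h_i|_F$. Then
$$\alpha\,\mathcal E(B_Fy)\le\mathcal E(y,h)=\sum_i\nu_i\langle y_i,g_i-h_i\rangle.$$
Monotonicity of $B$ gives $\langle y_i-x_i,h_i-g_i\rangle\ge\frac\delta2(|y_i|^2-|x_i|^2)$. Therefore
$$\alpha\,\mathcal E(B_Fy)+\frac\delta2\sum_i\nu_i|y_i|^2\le\mathcal E(x,h)+\frac\delta2\sum_i\nu_i|x_i|^2.$$
As $\delta\to0$, this forces $\delta y_i\to0$, so $B_Fy_i\to h_i|_F$. Hence $\alpha\mathcal E(h|_F)\le\mathcal E(x,h)$. Take the supremum over $F$. □

The next proof combines a duality argument in the manner of Ball [2] with the approximation of Brezis, Crandall and Pazy [6].

**Lemma 3.3.** *Suppose that $\Lambda(E^*)<\infty$, and put $K=16\Lambda(E^*)^4$. For every nonempty closed convex $C\subset E$, there is a $1$-inverse-strongly-monotone $R:E\to E^*$ such that*
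$$R=0\text{ on }C,\qquad d(x,C)\le K\|Rx\|\quad(x\in E).\tag{3.1}$$

*Proof.* Put $A=4\Lambda(E^*)^2$, and let $Y\subset E^*$ be a finite-dimensional subspace. Take a finite family $(y_i)$ in $Y$ and symmetric weights $a_{ij}\ge0$. For every choice of $\nu$, we have $y=S(y+Ly/\nu)$. Hence
$$\mathcal E(y)\le\Lambda(E^*)^2\inf_{\nu}\sum_i\nu_i\Big(\|y_i\|+\frac{\|(Ly)_i\|}{\nu_i}\Big)^2=A\sum_i\|y_i\|\,\|(Ly)_i\|.$$
The right side is the maximum of $\mathcal E(u,y)$ over $u_i\in Y^*$ with $\|u_i\|\le A\|y_i\|$. By the minimax theorem, one such family $u$ satisfies $\mathcal E(y)\le\mathcal E(u,y)$ for all weights simultaneously. Tychonoff's theorem now gives $T:Y\to Y^*$ with
$$\|Ty\|\le A\|y\|,\qquad\langle Ty-Ty',y-y'\rangle\ge\|y-y'\|^2.\tag{3.2}$$

Any maximal monotone extension $\bar T$ of $T$ also satisfies (3.2). To see this, let $u\in\bar Ty$, $u'\in\bar Ty'$, $z\in Y$ and $v=y'-y$, and let $t\downarrow0$ in
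$$\langle u,z\rangle\le\langle T(y+tz),z\rangle,\qquad\langle u'-u,v\rangle\ge\langle T(y'-tv)-T(y+tv),v\rangle\ge(1-2t)\|v\|^2.$$

Let $\sigma(y)=\sup_{z\in C}\langle z,y\rangle$. By Theorem 2.1 (ii), each $x\in E$ determines a unique $y=R_Yx\in Y$ with
$$x|_Y=u+v,\qquad u\in\bar Ty,\quad v\in\partial(\sigma|_Y)(y).$$
The operator $R_Y$ is $1$-inverse-strongly-monotone and vanishes on $C$. In particular, $\|R_Yx\|\le d(x,C)$. Since $\sigma$ is sublinear, $v\le\sigma$ on $Y$, with equality at $y$. Therefore
$$d_Y(x):=\sup_{y'\in U_Y}\big(\langle x,y'\rangle-\sigma(y')\big)\le\|u\|\le A\|y\|$$
and
$$\langle x,y\rangle-\sigma(y)=\langle u,y\rangle\ge\|y\|^2\ge d_Y(x)^2/A^2.$$

By the Hahn–Banach theorem, $d_Y(x)$ increases to $d(x,C)$ as $Y$ increases. Let $Rx$ be the weak\* limit of $R_Yx$ along a cofinal ultrafilter. The norm and $\sigma$ are weak\* lower semicontinuous. Hence $R$ is $1$-inverse-strongly-monotone, vanishes on $C$, and satisfies
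$$d(x,C)^2/A^2\le\langle x,Rx\rangle-\sigma(Rx)\le d(x,C)\|Rx\|.\qquad\square$$

We can now characterize extension from convex bodies.

**Theorem 3.1.** *For a real Banach space $E$, the following are equivalent.*

(i) *Every inverse-strongly-monotone $B:U_E\to E^*$ has an inverse-strongly-monotone extension to $E$.*

(ii) *The same holds with any convex body $C$ in place of $U_E$.*

(iii) *There is a coercive inverse-strongly-monotone operator from $E$ into $E^*$.*

(iv) *There is $K$ such that every nonempty closed convex $C\subset E$ admits a $1$-inverse-strongly-monotone $R:E\to E^*$ satisfying (3.1).*

(v) *$\Lambda(E^*)<\infty$.*

*In this case, if $\rho_0U_E\subset C\subset\rho_1U_E$ with $\rho_0>0$, an operator on $C$ with constant $\alpha$ has an extension with constant $\alpha/(2+2K^2\rho_1^2/\rho_0^2)$.*

*Proof.* Lemma 3.3 gives (v)⇒(iv), and (ii)⇒(i) is trivial.

(iv)⇒(iii). For $C=\{0\}$, we get $\langle x,Rx\rangle\ge\|Rx\|^2\ge\|x\|^2/K^2$.

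(iii)⇒(v). Let $R$ be coercive and $\alpha$-inverse-strongly-monotone. Choose $\rho$ with $\langle x,Rx\rangle>\|x\|$ for $\|x\|>\rho$. Let $\sum\nu_i=1$, $\|g_i\|\le1$ and $h=Sg$. In a finite-dimensional subspace $F$, solve $R_Fy_i=h_i|_F$. Then $\|y_i\|\le\rho$, and (2.1) gives
$$\alpha\,\mathcal E(h|_F)\le\mathcal E(y,h)\le2\rho.$$
Take the supremum over $F$ and apply Lemma 3.1.

(iv)⇒(ii). After a translation, $\rho_0U_E\subset C\subset\rho_1U_E$. After multiplying $B$ by $\alpha$, we may assume $\alpha=1$. Put
$$\mu(x)=1+\frac K{\rho_0}\|Rx\|,\qquad\kappa=\frac{K\rho_1}{\rho_0},\qquad\tilde Bx=B\Big(\frac x{\mu(x)}\Big)+\kappa^2Rx.$$
The Minkowski functional of $C$ at $x$ is at most $1+d(x,C)/\rho_0\le\mu(x)$. Thus $\tilde B$ is defined on $E$, and it extends $B$.

For $x,x'\in E$, put $z=x/\mu(x)$, $z'=x'/\mu(x')$, $b=\|Bz-Bz'\|$ and $d=\|Rx-Rx'\|$. Since $x-x'=\mu(x)(z-z')+(\mu(x)-\mu(x'))z'$, we obtain
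$$\langle x-x',\tilde Bx-\tilde Bx'\rangle\ge b^2-\kappa bd+\kappa^2d^2\ge\frac{b^2+\kappa^2d^2}2\ge\frac{(b+\kappa^2d)^2}{2(1+\kappa^2)}.$$
This proves (ii) with the stated constant.

(i)⇒(v). Suppose that (v) fails. Then $E$ is infinite-dimensional. By Lemma 3.1, there are networks on disjoint sets $I_l$, $l\in\mathbb N$, and vectors $g_i\in U_{E^*}$ such that $\sum_{I_l}\nu_i=1$ and $\mathcal E(Sg)\ge4^l$ on $I_l$.

We first construct a biorthogonal system $(x_i,e_i)$ in $E\times E^*$, indexed by $\bigcup_lI_l$, such that
$$\|x_i\|\le7,\qquad\frac{|t|}2\le\Big\|\sum_{i\in I_l}t_ie_i\Big\|\le|t|\quad(t\in\mathbb R^{I_l}).$$
At stage $l$, let $Y$ be the span of the earlier functionals. Choose a finite-dimensional $F\subset E$ which contains the earlier vectors and satisfies $\|y\|\le2\|y|_F\|$ for $y\in Y$. Dvoretzky's theorem [18] supplies the $e_i$, $i\in I_l$, in $F^\perp$. For $y\in Y$ and $z=\sum t_ie_i$, we have $\|y\|\le2\|y+z\|$, so $|t_i|\le6\|y+z\|$. By Helly's theorem, the functional $y+z\mapsto t_i$ is represented by some $x_i\in E$ with $\|x_i\|\le7$.

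Put $\phi_i=e_i+g_i/28$. Let $\zeta$ be the continuous function that equals $0$ on $(-\infty,1/2]$, equals $1$ on $[3/4,\infty)$, and is affine in between. Define
$$Bx=\sum_l2^{-l}\sum_{i\in I_l}\zeta(\langle x,\phi_i\rangle)\phi_i\qquad(\|x\|\le7).\tag{3.3}$$
A nonzero term has $\langle x,e_i\rangle>1/4$, while $\sum_{I_l}\langle x,e_i\rangle^2\le49$. So each inner sum has at most $784$ nonzero terms. With $d_i=\zeta(\langle x,\phi_i\rangle)-\zeta(\langle y,\phi_i\rangle)$, the Cauchy–Schwarz inequality gives
$$\|Bx-By\|^2\lesssim\sum_l2^{-l}\sum_{i\in I_l}d_i^2\le4\langle x-y,Bx-By\rangle.$$

By (i) and scaling, $B$ has an $\alpha$-inverse-strongly-monotone extension to $E$ for some $\alpha>0$. Since $Bx_i=2^{-l}\phi_i$ for $i\in I_l$, Lemma 3.2 and (2.1) give $\mathcal E(S\phi)\lesssim2^l/\alpha$ on $I_l$. The Hilbert space estimate gives $\mathcal E(Se)\le1$. Hence $4^l\le\mathcal E(Sg)\lesssim1+2^l/\alpha$ for all $l$, a contradiction. □

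We now prepare the example. Fix an integer $k\ge8$, and put
$$n=2^k,\qquad\frac1r=\frac12+\frac1k.$$
Let $G$ be a finite 3-regular graph with girth greater than $8n2^{k^2}$; see [8]. Let $H$ be the Euclidean space with one coordinate for each edge. An *arc* is an oriented edge. Assign to each arc $e$ a vector $[e]$, equal to plus or minus the coordinate vector of its edge, with opposite signs for opposite arcs.

Let $\Gamma$ be the set of *paths*, meaning nonempty nonbacktracking walks with fewer than $n$ arcs. Put $[\gamma]=\sum_{e\in\gamma}[e]$. Paths are *disjoint* if they have no arc in common.

Let $X$ be the space $H$ with the norm whose unit ball is the convex hull of $U_H$ and all vectors
$$\sum_ic_i[\gamma_i],\qquad c_i\ge0,\quad\sum_ic_i^r\le1,\quad\gamma_i\text{ pairwise disjoint}.\tag{3.4}$$
Reversing all paths shows that this set is symmetric. Each coordinate functional has norm at most $1$ on $X$. The definition is modelled on the dual of James's tree space [10], with $G$ in place of a tree.

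Our aim is to show that $\Lambda(X)$ grows only like a power of $k$. We will use the following vector field. Define
$$\varphi(s)=1+\log(1+ns),\qquad\chi(s)=\frac s{1+ns},\qquad\psi(s)=s-\chi(s)=s^2\varphi'(s).$$
For nonzero $x\in[0,\infty)^d$, put $s=\sum x_i$, $z=x/s$, $\mathbf 1=(1,\dots,1)$ and
$$V(x)=s\varphi(s)\big(z-|z|^2\mathbf 1\big)+\Big(\psi(s)\frac{1-|z|^2}2+\chi(s)\Big)\mathbf 1.$$
With $V(0)=0$, the field is continuous.

**Lemma 3.4.** (i) *If $s\le1$, every coordinate of $V(x)$ is at most $(k+3)(s-\max_ix_i)+1/n$.*

(ii) *Let $x\in(0,\infty)^d$, $w\in\mathbb R^d$ and $D=\{i:x_i>s/2\}$. Then $\langle w,V'(x)w\rangle=q^2$ for some $q\ge0$, and*
$$|w-1_Dw|\le3q,\qquad\Big|\sum_{i\notin D}w_i\Big|\le3q.$$

*Proof.* Put $\beta=1-\max z_i$, so that $(1-\beta)^2\le|z|^2\le1-\beta$. Both $z_i-|z|^2$ and $(1-|z|^2)/2$ are at most $\beta$. This gives (i).

For (ii), put $t=\sum w_i$ and $\xi=w-tz$. The derivatives of $s$ and $z$ in the direction $w$ are $t$ and $\xi/s$. Hence
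$$\langle w,V'(x)w\rangle=\varphi|\xi|^2+\Big(s\varphi'-\frac\psi s\Big)t\langle z,\xi\rangle+\Big(\psi'\frac{1-|z|^2}2+\chi'\Big)t^2.$$
The middle term vanishes. Since $\psi',\chi'\ge0$ and $\psi'+\chi'=1$, we get
$$q^2\ge|\xi|^2+\beta t^2/2.$$
If $D$ is empty, then $\beta\ge1/2$, so $|t|\le2q$ and $|w|\le3q$. Otherwise $D=\{i\}$ and $\beta|t|\le q$. In that case $|w-1_Dw|\le|\xi|+\beta|t|\le2q$ and $|t-w_i|=|\beta t-\xi_i|\le2q$. □

Regard arcs as letters. Complete each path $\gamma$ to a cyclic word of $n$ distinct letters by appending new *private* letters, used for no other path. Put $[e]=0$ for a private letter $e$. Let $W_{-1}$ be the set of all letters. For $0\le j\le k$, let $W_j$ be the set of words of length $2^j+1$ that occur in one of these cyclic words, read periodically.

There are two maps $\pi_0,\pi_1:W_j\to W_{j-1}$, taking the prefix and the suffix. For $j\ge0$ and $\sigma\in W_j$, let $[\sigma]$ be the sum of the vectors of its first $2^j$ letters. Thus
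$$[\sigma]=[\pi_0\sigma]\quad(j=0),\qquad[\sigma]=[\pi_0\sigma]+[\pi_1\sigma]\quad(j\ge1).\tag{3.5}$$
For $w\in\mathbb R^\Gamma$, put $\Phi w=\sum_\gamma w_\gamma[\gamma]$, and let $w(\sigma)$ be the sum of $w_\gamma$ over those $\gamma$ whose cyclic word contains $\sigma$. For $\pi\in\{\pi_0,\pi_1\}$ and $\omega\in W_{j-1}$, put $w^{\pi,\omega}=(w(\sigma))_{\pi\sigma=\omega}$. The coordinates of this vector sum to $w(\omega)$.

Define $T:[0,\infty)^\Gamma\to\mathbb R^\Gamma$ by
$$\langle w,Tp\rangle=4\sum_{e\in W_{-1}}w(e)\chi(p(e))+\sum_{j=0}^k2^{-j}\sum_{\pi}\sum_{\omega\in W_{j-1}}\langle w^{\pi,\omega},V(p^{\pi,\omega})\rangle+\sum_\gamma w_\gamma p_\gamma.\tag{3.6}$$
For an integer $1\le N<2^{k^2}$, let $\mathcal K_N\subset\mathbb R^\Gamma$ be the convex hull of the indicators of all families of at most $N$ pairwise disjoint paths, including the empty family. Every $p\in\mathcal K_N$ satisfies $p(\sigma)\le1$ for all words $\sigma$, and $\sum_\gamma p_\gamma\le N$.

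**Lemma 3.5.** *If $p,g\in\mathcal K_N$, then $\langle g,Tp\rangle\lesssim k^4N$.*

*Proof.* We may assume that $g$ is the indicator of at most $N$ disjoint paths $\gamma_i$. Then $g(\sigma)\in\{0,1\}$, and $g(\sigma)=1$ for at most $nN$ words in each $W_j$. The first and last terms of (3.6) contribute at most $5N$. By Lemma 3.4 (i), it suffices to prove, for each $j$ and $\pi$, that
$$\sum_{\omega\in W_{j-1},\ g(\omega)=1}\Big(p(\omega)-\max_{\pi\sigma=\omega}p(\sigma)\Big)\lesssim2^jk^2N.\tag{3.7}$$
A word with a private letter has only one extension, so it contributes nothing.

Let $F$ be the subgraph formed by all paths that share an arc with some $\gamma_i$. Each vertex of $F$ is at distance less than $2n$, within $F$, from the initial vertex of some $\gamma_i$. A shortest cycle of $F$ would be isometrically embedded in $F$, and so would have at most $8nN$ vertices. By the girth assumption, $F$ is a forest.

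In each component of $F$, take the smallest subtree containing the $\gamma_i$ that lie in it. The union $F_0$ of these subtrees has at most $2N$ leaves. We use the heavy path decomposition [22]. Root each subtree at a leaf, and continue each edge downward by a child edge with the largest number of leaves below it. This partitions the edges of $F_0$ into chains. When a descending walk changes chains, the number of leaves below it is at least halved. Hence a path in $F_0$ consists of at most $2+2\log_2(2N)$ pieces, each lying in one chain.

Suppose that $g(\omega)=1$ and that $\omega$ has no private letter. At most one $\sigma$ with $\pi\sigma=\omega$ runs along a single chain. Call the other extensions exceptional. The term of (3.7) indexed by $\omega$ is at most the sum of $p(\sigma)$ over its exceptional extensions.

If the cyclic word of a path $\gamma$ contains an exceptional word, then $\gamma$ lies in $F$ and meets $F_0$ in a subpath. Cut the cyclic word at both ends of that subpath and at each change of chain. This makes $O(k^2)$ cuts. Every exceptional word in it crosses a cut, and each cut is crossed by at most $2^j$ words of length $2^j+1$. Multiplying by $p_\gamma$ and summing over $\gamma$ proves (3.7). □

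**Lemma 3.6.** *If $p,p'\in\mathcal K_N$, then*
$$\|\Phi(p-p')\|_X^2\lesssim k^4N^{2/k}\langle p-p',Tp-Tp'\rangle.$$

*Proof.* The points with positive coordinates are dense in $\mathcal K_N$, and $T$ is smooth there. Fix such a point $p$ and any $w\in\mathbb R^\Gamma$. Each summand of (3.6) contributes nonnegatively to $Q^2:=\langle w,T'(p)w\rangle$. By integration along segments and continuity, it suffices to prove
$$\|\Phi w\|_X\lesssim k^2N^{1/k}Q.\tag{3.8}$$

Write $w_j=(w(\sigma))_{\sigma\in W_j}$, and let $\pi_*$ denote summation over the fibres of $\pi$. For $j\ge0$, put
$$D_j^\pi=\{\sigma\in W_j:p(\sigma)>p(\pi\sigma)/2\},\qquad D_j=D_j^{\pi_0}\cap D_j^{\pi_1}.$$
The map $\pi$ is injective on $D_j^\pi$, so $\pi_*$ is an isometry on vectors supported there. Lemma 3.4 (ii) gives
$$|w_j-1_{D_j^\pi}w_j|\le3\cdot2^{j/2}Q,\qquad|w_{j-1}-\pi_*(1_{D_j^\pi}w_j)|\le3\cdot2^{j/2}Q.\tag{3.9}$$
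Define recursively
$$\mathcal G_{-1}=\{e:p(e)>1/n\},\qquad\mathcal G_j=\{\sigma\in D_j:\pi_0\sigma,\pi_1\sigma\in\mathcal G_{j-1}\},$$
and put $v_j=1_{\mathcal G_j}w_j$ and $\varepsilon_j=2^{-j/2}|w_j-v_j|$.

We first bound $\varepsilon_j$. Since $4\chi'\ge1$ on $[0,1/n]$, we have $\varepsilon_{-1}\le\sqrt2Q$. A word outside $\mathcal G_j$ lies outside $D_j$ or in one of the two sets
$$M^\pi=\{\sigma\in D_j:\pi\sigma\notin\mathcal G_{j-1}\}.$$
By (3.9), $|1_{M^\pi}w_j|\le|w_{j-1}-v_{j-1}|+3\cdot2^{j/2}Q$. Therefore
$$|w_j-v_j|\le6\cdot2^{j/2}Q+\sqrt2\,\big(|w_{j-1}-v_{j-1}|+3\cdot2^{j/2}Q\big).$$
This gives $\varepsilon_j\le\varepsilon_{j-1}+11Q$, and hence $\varepsilon_j\lesssim kQ$.

The vector $u_j^\pi=v_{j-1}-\pi_*v_j$ is supported on $\mathcal G_{j-1}$. By (3.9),
$$|u_j^\pi|\le|v_{j-1}-w_{j-1}|+3\cdot2^{j/2}Q+|w_j-v_j|\lesssim k2^{j/2}Q.\tag{3.10}$$
Each word of $W_k$ contains a private letter, so the last term of (3.6) gives
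$$|v_k|^2\le n\sum_\gamma w_\gamma^2\le2^kQ^2.\tag{3.11}$$

Next, put $\Psi_{-1}c=\sum_ec_e[e]$ and, for $j\ge0$, $\Psi_jc=2^{-j}\sum_{\sigma\in W_j}c_\sigma[\sigma]$. Clearly $\|\Psi_{-1}c\|_X\le\sqrt2|c|$. We claim that
$$\|\Psi_jc\|_X\lesssim N^{1/k}2^{-j/2}|c|\qquad(j\ge0,\ \operatorname{supp}c\subset\mathcal G_j).\tag{3.12}$$

Any two consecutive letters of a word in $\mathcal G_j$ form a word in $D_0$, so each determines the other. Thus a word in $\mathcal G_j$ is determined by one of its letters together with the position of that letter. In particular, $\#\mathcal G_j\le\#\mathcal G_{-1}\le n^2N$. If two words of $\mathcal G_j$ share a letter, the second is determined by the first and their relative shift. So each word shares a letter with at most $2^{j+1}$ others.

Greedy colouring now partitions $\mathcal G_j$ into at most $2^{j+1}+1$ classes, within each of which no two words share a letter. Each $[\sigma]$ is the sum of the vectors of at most two disjoint paths. For a class $\mathcal C$, apply (3.4) to the positive and negative parts of $c$, and then Hölder's inequality:
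$$\Big\|\sum_{\sigma\in\mathcal C}c_\sigma[\sigma]\Big\|_X\le4\|1_{\mathcal C}c\|_r\le4(n^2N)^{1/k}|1_{\mathcal C}c|=16N^{1/k}|1_{\mathcal C}c|.$$
Summing over the classes with the Cauchy–Schwarz inequality proves (3.12).

Finally, $\Phi w=\Psi_{-1}w_{-1}$, and (3.5) gives the telescoping identity
$$\Phi w=\Psi_{-1}(w_{-1}-v_{-1}+u_0^{\pi_0})+\frac12\sum_{j=1}^k\Psi_{j-1}(u_j^{\pi_0}+u_j^{\pi_1})+\Psi_kv_k.$$
Now (3.8) follows from (3.10)–(3.12). □

**Lemma 3.7.** *We have $\Lambda(X)\lesssim k^6$.*

*Proof.* Order the coefficients in (3.4) decreasingly, so that $c_i\le i^{-1/r}$. The terms with $i\ge2^{k^2}$ have a sum whose squared Euclidean norm is at most
$$n\sum_{i\ge2^{k^2}}c_i^2\le n\,2^{-k^2(2/r-1)}=1/n.$$
The terms with $N\le i<2N$ have a sum in $N^{-1/r}\Phi(\mathcal K_N)$. By convexity,
$$U_X\subset U_H+\sum_{N=1,2,4,\dots,2^{k^2-1}}N^{-1/r}\Phi(\mathcal K_N).\tag{3.13}$$

Take a network with $\sum\nu_i=1$, a family $g$ in $\mathcal K_N$, and $h=Sg$. Then $h_i\in\mathcal K_N$. Lemma 3.6 and $T0=0$ give $\langle h_i,Th_i\rangle\ge0$. By (2.1) and Lemmas 3.5 and 3.6,
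$$\mathcal E(\Phi h)\lesssim k^4N^{2/k}\sum_i\nu_i\langle g_i-h_i,Th_i\rangle\lesssim k^8N^{1+2/k}=k^8N^{2/r}.$$
Now decompose an arbitrary family in $U_X$ according to (3.13). Its Euclidean part contributes at most $1$ to $\mathcal E(S\,\cdot\,)^{1/2}$. Each of the other $k^2$ parts contributes $O(k^4)$. Thus $\Lambda_\infty(X)\lesssim k^6$, and Lemma 3.1 applies. □

We are ready for our second main result.

**Theorem 3.2.** *There is a separable, uniformly convex and uniformly smooth real Banach space $E$ with the following properties.*

(i) *Every inverse-strongly-monotone operator from a convex body of $E$ into $E^*$ has an inverse-strongly-monotone extension to $E$.*

(ii) *$E$ does not have Markov type 2. In particular, it has no equivalent 2-uniformly smooth norm.*

(iii) *Some $1$-inverse-strongly-monotone operator on a countable compact subset of $E$ has no inverse-strongly-monotone extension to $E$.*

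*Proof.* Fix $k\ge8$ and put $\theta=1/\log k$. Give the complexification of $X$ the norm $\sup_t\|\operatorname{Re}(e^{\mathrm it}w)\|_X$. This multiplies $\Lambda$ by at most $2$. Let $Y=[H_{\mathbb C},X_{\mathbb C}]_\theta$, regarded as a real space. We represent $Y^*$ on the same vector space through the real part of the inner product. Lemmas 2.1 and 3.7 give
$$\Lambda(Y)\lesssim1,\qquad\|[\gamma]\|_Y\le n^{(1-\theta)/2}\quad(\gamma\in\Gamma),\qquad\|[e]\|_{Y^*}\le1\quad(e\text{ an arc}).\tag{3.14}$$
On the other hand, $n^\theta=2^{k/\log k}\to\infty$ as $k\to\infty$.

As in [15], we use the linear speed of random walk on $G$. Let $I$ consist of the pairs $(v,z)$, where $v$ is a vertex of $G$ and $z\in H$ has all coordinates in $\{1,\dots,M\}$. From $(v,z)$, choose uniformly an arc $e$ leading from $v$ to a neighbour $v'$. Move to $(v',z+[e])$ if this pair lies in $I$, and stay otherwise. The transition matrix is symmetric. Start the chain $(Z_t)$ from the uniform law, and put
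$$f(v,z)=z,\qquad\Delta_t=f(Z_t)-f(Z_0).$$

For $t<n$, the vector $\Delta_t$ is $0$ or $[\gamma]$, where $\gamma$ is the walk with its backtracking erased. The length of $\gamma$ is $|\Delta_t|^2$. For the unrestricted walk on $G$, this length has mean at least $t/3$. The probability of a refused move before time $n$ tends to zero as $M\to\infty$. We can therefore fix $M$ so that
$$|\Delta_t|^2\le t,\qquad\mathbb E|\Delta_t|^2\ge t/4\qquad(t<n).\tag{3.15}$$
Splitting a long walk into pieces and using (3.14), we also have
$$\|\Delta_t\|_Y\le(1+2t/n)\,n^{(1-\theta)/2}\quad(t\ge0),\qquad\|\Delta_t\|_{Y^*}\ge\frac{|\Delta_t|^2}{n^{(1-\theta)/2}}\quad(t<n).\tag{3.16}$$

Put $E_k=Y^*\oplus_2\ell_2(I)$, and let $E$ be the $\ell_2$-sum of the spaces $E_k$, $k\ge8$. An $\ell_2$-sum of spaces with a common modulus of uniform convexity is uniformly convex [7]. By Lemma 2.1 (iii), both $E$ and $E^*$ are uniformly convex.

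(i) By (3.14), $\Lambda(E^*)<\infty$. Apply Theorem 3.1.

(ii) We have $\|\Delta_1\|_{Y^*}\le1$. By (3.15) and (3.16),
$$\mathbb E\|\Delta_{n/2}\|_{Y^*}^2\ge n^{1+\theta}/64.$$
Since $n^\theta\to\infty$, the space $E$ fails Markov type 2. The second assertion follows from Theorem 2.1 (iii).

(iii) Let $(\delta_i)$ be the standard basis of $\ell_2(I)$. Define
$$g_i=(f(i),\delta_i)\in E_k^*,\qquad x_i=\Big(0,-\frac12\sum_j\|g_i-g_j\|^2\delta_j\Big)\in E_k.$$
Then $\langle x_i-x_j,g_i-g_j\rangle=\|g_i-g_j\|^2$. Thus $B_kx_i=g_i$ defines a $1$-inverse-strongly-monotone operator.

Suppose that $B_k$ has an $\alpha$-inverse-strongly-monotone extension to $E_k$. Use the network of (2.2). Lemma 3.2, (2.1) and (3.16) give
$$\alpha\,\mathcal E(Sg)\le\frac12\,\mathbb E\|g(Z_\tau)-g(Z_0)\|^2\lesssim n^{1-\theta}.\tag{3.17}$$
Now put $u_i=(f(i),0)\in E_k$, so that $\mathcal E(u)\le n/2$. The event $n/2\le\tau<n$ has probability bounded below by a positive absolute constant. By (2.1) and (3.15),
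$$n\lesssim\frac12\,\mathbb E|\Delta_\tau|^2=\mathcal E(u,Sg)\le\big(n\,\mathcal E(Sg)\big)^{1/2}.\tag{3.18}$$
Together, (3.17) and (3.18) yield $\alpha\lesssim n^{-\theta}$.

Translate the graph of $B_k$ so that it contains $(0,0)$. Then multiply both coordinates by a small positive number so that its domain lies in $k^{-1}U_{E_k}$. Neither operation changes the constants above. The union of these graphs in $E\times E^*$ has a countable compact domain. It is $1$-inverse-strongly-monotone, since points $(x,g)$ and $(x',g')$ from different summands satisfy
$$\langle x-x',g-g'\rangle=\langle x,g\rangle+\langle x',g'\rangle\ge\|g\|^2+\|g'\|^2=\|g-g'\|^2.$$
If $B$ were an $\alpha$-inverse-strongly-monotone extension of this union, then $B_{E_k}$ would give $\alpha\lesssim2^{-k/\log k}$ for every $k$. This is impossible. □

## 4. Deduced results

We first apply Theorem 3.1 to the spaces customary in splitting methods.

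**Theorem 4.1.** *The conditions of Theorem 3.1 hold in every 2-uniformly smooth space, and they imply Rademacher type 2. A 2-uniformly convex space satisfies them if and only if it is isomorphic to a Hilbert space. An infinite-dimensional $L^p$-space satisfies them if and only if $2\le p<\infty$.*

*Proof.* In a 2-uniformly smooth space, $J$ is coercive and inverse-strongly-monotone.

Next, assume the conditions, and let $R$ satisfy (3.1) with $C=\{0\}$. For $s=\sum_i\epsilon_ix_i$ with independent random signs, we have
$$K^{-2}\,\mathbb E\|s\|^2\le\mathbb E\langle s,Rs\rangle=\sum_i\mathbb E\,\epsilon_i\langle x_i,Rs-R(s-\epsilon_ix_i)\rangle\le\sum_i\|x_i\|^2.$$
This is type 2. The assertion on 2-uniformly convex spaces follows from Theorem 2.1 (iv). Finally, an infinite-dimensional $L^p$-space is 2-uniformly smooth for $2\le p<\infty$ and fails type 2 otherwise [14]. □

**Remark 4.1.** Let $E$ be a space as in [9, 11] that is not isomorphic to a Hilbert space, such as $L^p[0,1]$ with $1<p<2$. Then (3.3) gives an inverse-strongly-monotone operator on a ball which is not the restriction of any such operator on $E$. It vanishes at $0$, and it is even the gradient of a convex function. Hence the projection in (1.1) cannot in general be removed by first extending $B$.

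For the duality mapping of a smooth space, strong monotonicity is equivalent to 2-uniform convexity [23]. For general operators of linear growth, the criterion is different.

**Theorem 4.2.** *A reflexive real Banach space $X$ admits $T:X\to X^*$ and $K>0$ with*
$$\langle x-y,Tx-Ty\rangle\ge\|x-y\|^2,\qquad\|Tx\|\le K\|x\|\qquad(x,y\in X)$$
*if and only if $\Lambda(X)<\infty$. This can happen when $X$ is uniformly convex and uniformly smooth and $X^*$ fails Markov type 2.*

*Proof.* Given $T$, let $\sum\nu_i=1$, $\|g_i\|\le1$ and $h=Sg$. Then $\mathcal E(h)\le\mathcal E(Th,h)\le2K$, and Lemma 3.1 applies.

Conversely, apply Lemma 3.3 with $E=X^*$ and $C=\{0\}$. The resulting $R:X^*\to X$ is surjective by Theorem 2.1 (i), and any right inverse serves as $T$. For the last assertion, take the dual of the space in Theorem 3.2. □

The example also shows that Markov type 2 cannot be tested on conditional means.

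**Theorem 4.3.** *Let $E$ be the space constructed in Theorem 3.2.*

(i) *For every chain and geometric time $\tau$ of mean $n$ as in (2.2), and every $E$-valued $f$,*
$$\mathbb E\big\|\mathbb E[f(Z_\tau)\mid Z_0]-f(Z_0)\big\|^2\le\frac{\Lambda(E^*)^2}2\,n\,\mathbb E\|f(Z_1)-f(Z_0)\|^2.$$

(ii) *The set $E$ with the metric $\min\{\|x-y\|,1\}$ has no bi-Lipschitz embedding into $\ell_2(E)$.*

*Proof.* (i) For every $E^*$-valued $g$, the symmetry of $\nu_iS_{ij}$ and (2.1) give
$$\sum_i\nu_i\langle f_i-(Sf)_i,g_i\rangle=\mathcal E(f,Sg)\le\Lambda(E^*)\,\mathcal E(f)^{1/2}\Big(\sum_i\nu_i\|g_i\|^2\Big)^{1/2}.$$
Take the supremum over normalized $g$ and use (2.2).

(ii) Suppose that $\Theta:E\to\ell_2(E)$ satisfies $\Theta0=0$ and
$$\min\{\|x-y\|,1\}\le\|\Theta x-\Theta y\|\le D\min\{\|x-y\|,1\}.$$
In the notation of (3.18), put $y_i=\Theta(n^{-(1+\theta)/2}u_i)$. Then $\|y_i\|\le D$ and $\mathcal E(y)\le D^2n^{-\theta}$. Since $\Lambda(\ell_2(E^*))=\Lambda(E^*)$, we obtain
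$$\frac12\,\mathbb E\big\langle y(Z_\tau)-y(Z_0),Jy(Z_\tau)-Jy(Z_0)\big\rangle=\mathcal E(y,S(Jy))\le D^2\Lambda(E^*)n^{-\theta/2}.$$
The right side tends to $0$ as $k\to\infty$.

However, by (3.15) and (3.16), $\|y(Z_\tau)-y(Z_0)\|\ge1/16$ with probability bounded below independently of $k$. The space $\ell_2(E)$ is uniformly convex, so $J$ is uniformly monotone on bounded sets [23]. The left side therefore stays bounded away from $0$, a contradiction. □

**Remark 4.2.** The truncated metric of an infinite-dimensional Hilbert space does embed into that space [16]. Also, Ball's linear Markov cotype 2 [2] requires $\mathcal E(Sg)$ to be bounded by a constant multiple of $\mathbb E\|g(Z_\tau)-g(Z_0)\|^2$, whereas $\Lambda<\infty$ uses $\mathbb E\|g(Z_0)\|^2$. The estimates in (3.17) and (3.18) show that the second condition is strictly weaker.

**Remark 4.3.** The conditions of Theorem 3.1 are necessary for extension from all closed convex sets. We have not determined whether they suffice for closed convex sets that are unbounded or have empty interior.
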